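# Sharp Mixing Times for Stochastic Adaptive Control with Injected Parameter Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a noisy adaptive control loop takes to forget its initial condition. We consider model reference adaptive control with matched Lipschitz features, parameters reflected in a compact convex set, and noise injected into the update law. At noise level $\sigma$, the known bound on the mixing time is exponential in $\sigma^{-2}$. For nondegenerate noise we prove a bound of order $\sigma^{-2}$, for regulation and tracking, with no excitation assumption. If the reference is periodic and the true parameter is interior, the order is exactly $\sigma^{-2}$ without persistent excitation and $\log(1/\sigma)$ with it. For small noise that is isotropic in the parameters, we bound the dependence on the uncertainty ratio $\kappa$ by $\kappa^{\nu-2}$, where $\nu$ is the total noise power divided by the power injected per parameter. Linear plants with large $\kappa$, and plant noise at least as strong as the parameter noise, attain this bound up to a factor $c^\nu$ with $c$ absolute. The upper bounds come from a Wasserstein contraction theorem for reflected diffusions with a non-strict Lyapunov function.

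## I. Introduction

Adaptive controllers are usually certified by a Lyapunov function that dissipates tracking error but not parameter error [2]. Under noise, this certificate gives moment bounds. Statistical guarantees also require a mixing time.

Lekang and Lamperski [1] obtained an explicit convergence rate for an adaptive regulator with reflected, noisy parameter updates. They extended the reflection coupling method of [3]; see also [4]. Their rate is at most $\exp(-c/\sigma^2)$ as the noise level $\sigma$ tends to zero, as for a process trapped in a potential well. Such trapping is plausible, since the loop with frozen parameters can be unstable or have many attractors. They assume invertible noise and leave tracking open.

Polynomial rates are known under additional structure. The results of [5] concern gradient drifts, and the reflected Langevin description of adaptation in [6] also has a Gibbs stationary law. Hypocoercive bounds for adaptive Langevin dynamics use an explicit invariant measure [7], [8]. The closest result without such a measure is that of Bedrossian and Liss [9]. They obtain the optimal small-noise rate for a divergence-free, energy-preserving nonlinearity with weak damping in every direction. An adaptive loop is generally neither gradient nor divergence-free, and its parameters are undamped.

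Our main contribution is the worst-case mixing time of the controller in [1]. For small noise that is isotropic in the parameters, it is at most

$$
c^{\nu}\,\frac{R^2}{C}\,\kappa^{\nu-2},\qquad \nu=\frac{C}{\sigma^2}.
$$

Here $c$ is absolute, $C$ is the total noise power, and $\sigma^2$ is the power injected per parameter. The number $R$ is essentially the radius of the parameter set, and $\kappa$ is the ratio of $R$ to a stability margin. This bound covers tracking of bounded references, and it allows plant noise that enters only through the input channels of a controllable plant. We construct linear plants that attain it, with a different $c$. We also give an explicit bound at every nondegenerate noise level, and we find the exact order in $\sigma$ for periodic problems with an interior true parameter.

Section II fixes notation. Section III states the general contraction theorem, and Section IV applies it to adaptive control. Section V gives the sharpness results, and Section VI concludes. The longer proofs are in the appendices. They do not use the results of [1].

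## II. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $|x|_Q^2=x^\top Qx$. We write $a\wedge b$ and $a\vee b$ for minimum and maximum, $a_+=a\vee0$, and $\mathbb I$ for an indicator. The outward normal cone of a closed convex set $\mathcal X$ at $z$ is $N_{\mathcal X}(z)$. Total variation distance takes values in $[0,1]$. The symbol $\mathcal M_t$ denotes a continuous local martingale that may change from line to line.

## III. Contraction for Reflected Stochastic Differential Equations

### A. Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be closed and convex with nonempty interior. Consider

$$
dz_t=H_t(z_t)\,dt+G\,dw_t-v_t\,d\mu_t,\qquad z_t\in\mathcal X. \tag{1}
$$

Here $G$ is a $d\times d$ matrix, $w_t$ is a standard Brownian motion, and $\mu_t$ is continuous and nondecreasing. For $d\mu$-almost every $t$, the vector $v_t$ is a unit vector in $N_{\mathcal X}(z_t)$. The drift is Borel, and it is bounded and Lipschitz in $z$ on bounded subsets of $[0,\infty)\times\mathcal X$.

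By [10] and localization, (1) has a pathwise unique strong solution up to explosion. Assumption (A1) below excludes explosion. Let $\Pi_{s,t}(z)$ be the law of $z_t$ given $z_s=z$.

### B. Assumptions

Fix $V\in C^2(\mathbb R^d)$ and positive numbers $\sigma,C,\lambda,D,\epsilon$ with

$$
C\ge3\sigma^2,\qquad \epsilon\le R:=\sqrt{D^2+C/\lambda}.
$$

The *dissipation* is $\mathcal D_t(z)=-\langle\nabla V(z),H_t(z)\rangle$. The following conditions are required for all $t$ and all points of $\mathcal X$.

**(A1) Lyapunov function.** We have $V(z)\ge|z|^2$, and $\langle\nabla V(z),v\rangle\ge0$ for $v\in N_{\mathcal X}(z)$. Moreover,

$$
\tfrac12\operatorname{tr}(G^\top\nabla^2V\,G)\le C,\qquad \mathcal D_t\ge\lambda(V-D^2)_+ .
$$

**(A2) Local growth.** If $V(z')\le\epsilon^2$ and $|z-z'|\le\epsilon$, then

$$
\langle z-z',H_t(z)-H_t(z')\rangle\le\frac{C+\mathcal D_t(z')}{\epsilon^2}\,|z-z'|^2 .
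$$

**(A3) Effective dimension.** One of the following holds:

- (i) $\nu=2C/\sigma^2$ and $|G^\top\nabla V|^2\ge4\sigma^2V$;
- (ii) $\nu=C/\sigma^2$ and $\big||G^\top\nabla V|^2-4\sigma^2V\big|\le\epsilon^2\mathcal D_t/(3000\nu)$.

In both cases $\nu\ge3$. The dissipation may vanish on all of $\{V\le D^2\}$, and (A2) restricts the drift only near the origin.

### C. Background on Wasserstein Distances

For $\gamma>0$ define the metric

$$
\rho(z,z')=\big(1+\gamma V(z)+\gamma V(z')\big)\,\mathbb I(z\ne z').
$$

Let $W_\rho(\mathbb P,\mathbb Q)$ be the infimum of $\mathbb E\rho$ over couplings of $\mathbb P$ and $\mathbb Q$. As in [11],

$$
W_\rho(\mathbb P,\mathbb Q)=\int\big(\tfrac12+\gamma V\big)\,d|\mathbb P-\mathbb Q|=\sup_f\int f\,d(\mathbb P-\mathbb Q), \tag{2}
$$

where $f$ ranges over bounded Borel functions with $|f|\le\frac12+\gamma V$. Indeed, a maximal coupling gives one inequality, and $|f(z)-f(z')|\le\rho(z,z')$ gives the other. We write $W^2$ for the Euclidean 2-Wasserstein distance.

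The *mixing time* $t_{\rm mix}$ is the infimum of all $t$ such that

$$
\|\Pi_{s,s+t}(z)-\Pi_{s,s+t}(z')\|_{\rm TV}\le\tfrac14\quad\text{whenever } s\ge0 \text{ and } V(z),V(z')\le R^2 .
$$

### D. Main Contraction Result

Set

$$
\gamma=\frac1{\epsilon^2}\Big(\frac{\epsilon}{1300R}\Big)^{\nu},\qquad a=C\gamma . \tag{3}
$$

**Theorem 1.** *Assume (A1)–(A3) and $GG^\top\succeq\sigma^2I$. Let $\mathbb P_t$ and $\mathbb Q_t$, $t\ge s$, be the laws of two solutions of (1) whose initial laws integrate $V$. Then*

$$
W_\rho(\mathbb P_t,\mathbb Q_t)\le4e^{-a(t-s)}\,W_\rho(\mathbb P_s,\mathbb Q_s). \tag{4}
$$

The proof is in Appendix I.

**Corollary 1.** *If (A1) and (4) hold, then $t_{\rm mix}\le3/a$. If, in addition, $H$ does not depend on time, there is a unique stationary law $\pi$, and*

$$
\|\mathbb P_t-\pi\|_{\rm TV}\ \vee\ \tfrac\gamma2\,\big(W^2(\mathbb P_t,\pi)\big)^2\le4e^{-at}\,W_\rho(\mathbb P_0,\pi).
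$$

*Proof.* The metric $\rho$ dominates both $\mathbb I(z\ne z')$ and $\frac\gamma2|z-z'|^2$. Also $4e^{-3}(1+2\gamma R^2)<1/4$. By (2), the laws that integrate $V$ form a complete metric space, so the contraction principle gives $\pi$. Convergence from every initial point gives uniqueness among all laws. ∎

### E. Discussion

The rates in [1], [3] contain the exponential of a one-sided Lipschitz bound, integrated over the recurrent region and divided by $\sigma^2$. Our proof does not try to bring two solutions together across that region. It couples only their energies. Since $\mathcal D_t\ge0$, the joint energy descends to the level $\epsilon^2$ about as readily as a squared Bessel process of dimension $\nu$. The solutions are merged there.

This rules out exponentially slow mixing for a large class of systems. Suppose that (A1) holds with $V=|z|^2$, and that every $H_t$ is $L_0$-Lipschitz on $\{|z|\le2D\}$. Then (A2) holds with $\epsilon=D\wedge\sqrt{C/L_0}$. If $G$ is $\sigma$ times a fixed invertible matrix, the mixing time is therefore polynomial in $1/\sigma$. For $G=\sigma I$ and $d\ge3$ it is $O(\sigma^{-d})$. In adaptive control, the term $\mathcal D_t$ in (A2) allows $\epsilon$ to stay bounded away from zero as $\sigma\to0$, which gives the order $\sigma^{-2}$.

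Several ingredients are classical. Radial comparison of diffusions is treated in [12], and coupling by change of measure comes from [13]. Bounding expansion by integrated dissipation is familiar from stochastic fluid equations [14].

## IV. Application to Adaptive Regulation and Tracking

### A. Problem Setup

Under the matching condition of [1], the plant and reference model are

$$
dx^p_t=\big[Ax^p_t+B\big(u_t+\bar\Theta^\top\Lambda(x^p_t)\big)\big]dt+G_x\,dw^x_t,\qquad \dot x^r_t=Ax^r_t+Bc_t .
$$

The matrix $A\in\mathbb R^{n\times n}$ is Hurwitz and $\bar\Theta$ is unknown. The feature map $\Lambda(x)=(x,\Psi(x))$ is $\mathcal L$-Lipschitz. The command $c_t$ is deterministic, measurable and locally bounded. Regulation is the case $c_t=0$, $x^r_t=0$. The controller is $u_t=c_t-\Theta_t^\top\Lambda(x^p_t)$.

Let $x_t=x^p_t-x^r_t$, and let $\theta_t\in\mathbb R^m$ list the entries of $\Theta_t-\bar\Theta$. Define the $n\times m$ matrix $F_t(x)$ by

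$$
F_t(x)\theta=B(\Theta-\bar\Theta)^\top\Lambda(x^r_t+x).
$$

Choose $P,Q\succ0$ with $A^\top P+PA=-Q$. With the update law of [1], driven by the tracking error, the closed loop is

$$
\begin{aligned}
dx_t&=\big(Ax_t-F_t(x_t)\theta_t\big)dt+G_x\,dw^x_t,\\
d\theta_t&=F_t(x_t)^\top Px_t\,dt+G_\theta\,dw^\theta_t-v_t\,d\mu_t .
\end{aligned} \tag{5}
$$

The Brownian motions are independent. The reflection keeps $\theta_t$ in a compact convex set $\mathcal K$ with nonempty interior, where $0\in\mathcal K\subset\{|\theta|\le D\}$.

From now on, $F$ may be any locally bounded Borel function that satisfies, for some $L>0$,

$$
\big|(F_t(x)-F_t(x'))^\top P\xi\big|\le L\,|x-x'|_Q\,|\xi|_Q\quad\text{for all }t,x,x',\xi . \tag{6}
$$

For the plant above one can take $L=\mathcal L\,\|Q^{-1/2}PB\|/\sqrt{\lambda_{\min}(Q)}$, which does not depend on the command.

### B. Lyapunov Function

Set $z=(P^{1/2}x,\theta)$. Then (5) has the form (1), with $\mathcal X=\mathbb R^n\times\mathcal K$ and $G=\operatorname{diag}(P^{1/2}G_x,G_\theta)$. For $V=|z|^2$ the terms containing $F$ cancel, and $\mathcal D_t(z)=|x|_Q^2$.

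Fix $\lambda>0$ with $Q\succeq\lambda P$. Given $\sigma$, specified in each result below, (A1) holds with

$$
C=\big[\operatorname{tr}(G_x^\top PG_x)+\operatorname{tr}(G_\theta^\top G_\theta)\big]\vee3\sigma^2 .
$$

### C. One-Sided Growth

Write $\Delta x=x-x'$, and likewise for other quantities. The terms containing $F_t(x)\Delta\theta$ cancel, leaving

$$
\langle\Delta z,\Delta H\rangle=-\tfrac12|\Delta x|_Q^2-\theta'^\top\Delta F^\top P\Delta x+\Delta\theta^\top\Delta F^\top Px' .
$$

If $|\theta'|\le1/(4L)$, then (6) and Young's inequality give

$$
\langle\Delta z,\Delta H\rangle\le-\tfrac18|\Delta x|_Q^2+2L^2\,\mathcal D_t(z')\,|\Delta\theta|^2 . \tag{7}
$$

Thus (A2) holds for every $\epsilon\le1/(4L)$. Define the *uncertainty ratio* $\kappa=1\vee4LR$, and take $\epsilon=R/\kappa$.

**Theorem 2.** *Consider (5) in either of the following cases.*

*(a) The matrices $G_x$ and $G_\theta$ are invertible, $\sigma=\sigma_{\min}(G)$, and $\nu=2C/\sigma^2$.*

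*(b) $G_\theta=\sigma I$ and $G_x=\sigma G_0$, where $G_0$ may be singular. The pair $(A,G_0)$ is controllable, the range of every $F_t(x)$ lies in that of $G_0$, and $F_t(0)$ is bounded in $t$. The level $\sigma$ is sufficiently small given the other data, and*

$$
\nu=C/\sigma^2=3\vee\big(m+\operatorname{tr}(G_0^\top PG_0)\big).
$$

*Then (4) and Corollary 1 hold. In particular,*

$$
t_{\rm mix}\le3\cdot1300^{\nu}\,\frac{R^2}{C}\,\kappa^{\nu-2}. \tag{8}
$$

In case (a), condition (A3)(i) is immediate, so Theorem 1 applies. Case (b) is proved in Appendix II. It includes noise that enters only through the input channels, provided that $(A,B)$ is controllable and the command is bounded.

The exponential dependence on $\nu$ disappears when the uncertainty is small enough.

**Corollary 2.** *In case (a), if $LR\sqrt C/\sigma\le1/280$, then $t_{\rm mix}\le144R^2/\sigma^2$. For the plant of Section IV-A, this can always be arranged by adding $-k_0B^\top Px_t$ to the input, with*

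$$
k_0\ge\frac{40000\,\mathcal L^2R^2C}{\sigma^2\lambda_{\min}(Q)} .
$$

The proof is also in Appendix II.

## V. Sharpness

The first result gives the exact order in $\sigma$ for each fixed periodic problem. Let $\mathcal N=\bigcap_t\ker F_t(0)$. For a continuous periodic regressor, $\mathcal N=\{0\}$ is the condition of persistent excitation.

**Theorem 3.** *Suppose that $F_t$ is continuous and periodic in $t$, and that $0$ is interior to $\mathcal K$. Let $G_x$ and $G_\theta$ be $\sigma$ times fixed invertible matrices. As $\sigma\to0$,*

$$
t_{\rm mix}\asymp\begin{cases}\sigma^{-2},&\mathcal N\ne\{0\},\\ \log(1/\sigma),&\mathcal N=\{0\},\end{cases}
$$

*with constants depending on the fixed data.*

Regulation always falls in the first case, because the first $n$ entries of $\Lambda(0)$ vanish. The second case is a stochastic counterpart of classical exponential stability under excitation [15]. The proof is in Appendix II.

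The next result shows that the exponent in Theorem 2(b) cannot be lowered.

**Theorem 4.** *There are absolute constants $c_0,D_0>0$ with the following property. Let $n,m\ge2$, $b\ge1$ and $D\ge D_0$. Take*

$$
A=-I,\quad P=I,\quad\lambda=2,\quad G_x=\sigma\sqrt b\,I,\quad G_\theta=\sigma I,
$$

*so that $\nu=m+nb$. There are a set $\mathcal K$ and a time-independent linear map $F$, satisfying (6) with $L=4$, such that for all sufficiently small $\sigma$,*

$$
c_0^{\nu}\,\frac{R^2}{C}\,\kappa^{\nu-2}\ \le\ t_{\rm mix}\ \le\ 3\cdot1300^{\nu}\,\frac{R^2}{C}\,\kappa^{\nu-2}.
$$

*If $n\ge3$ and $m=n^2$, the example can be taken to be the regulator of [1] with $\Lambda(x)=x$ and $B=\sqrt{37}\,I$, after replacing $c_0$ by $c_0/\sqrt n$ and $D_0$ by $D_0\sqrt n$.*

In the example, the stabilizing gains form two regions that communicate only near the true parameter. The update law keeps the estimate from crossing the unstable gains between them. To change regions, the estimate must therefore find a small neighborhood of the true parameter. This is the same event that drives the upper bound. The proof is in Appendix III.

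## VI. Conclusion

### A. Discussion on Practical Applications

The exponent in Theorem 2(b) is $m-2$ plus the ratio of weighted plant noise power to injected power per parameter, whenever $\nu>3$. Theorem 4 shows that both contributions are real: adding parameters or injecting too little noise can slow mixing exponentially, even for linear plants. Corollary 2 shows that additional feedback of polynomial size removes this effect.

### B. Closing Remarks

We have found the small-noise order of the mixing time and its worst-case dependence on the uncertainty. The numerical constants are not optimized, and the noise threshold in Theorem 2(b) is not explicit. Theorem 4 uses a specially shaped constraint set with the true parameter at a vertex. Whether balls or boxes allow better dependence on the dimension remains open.

## References

[1] T. Lekang and A. Lamperski, "Wasserstein contraction bounds on closed convex domains with applications to stochastic adaptive control," arXiv:2109.12198, 2021.

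[2] E. Lavretsky and K. A. Wise, *Robust and Adaptive Control with Aerospace Applications*. Springer, 2013.

[3] A. Eberle, A. Guillin, and R. Zimmer, "Quantitative Harris-type theorems for diffusions and McKean–Vlasov processes," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

[4] Y. Zheng and A. Lamperski, "Constrained Langevin algorithms with L-mixing external random variables," arXiv:2205.14192, 2022.

[5] A. Y. Chen and K. Sridharan, "Optimization, isoperimetric inequalities, and sampling via Lyapunov potentials," arXiv:2410.02979, 2024.

[6] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

[7] B. Leimkuhler, M. Sachs, and G. Stoltz, "Hypocoercivity properties of adaptive Langevin dynamics," arXiv:1908.09363, 2019.

[8] G. Brigati, F. Lörler, and L. Wang, "Hypocoercivity meets lifts," arXiv:2412.10890, 2024.

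[9] J. Bedrossian and K. Liss, "Quantitative spectral gaps and uniform lower bounds in the small noise limit for Markov semigroups generated by hypoelliptic stochastic differential equations," arXiv:2007.13297, 2020.

[10] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, 1979.

[11] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[12] N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland, 1989.

[13] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, vol. 130, 2006.

[14] W. E, J. C. Mattingly, and Ya. Sinai, "Gibbsian dynamics and ergodicity for the stochastically forced Navier–Stokes equation," *Comm. Math. Phys.*, vol. 224, 2001.

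[15] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[16] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

## Appendix I: Proof of Theorem 1

Set

$$
\eta=\epsilon^2/240,\qquad T_0=27\eta/C,\qquad p=e^{-2\nu}/30 .
$$

By (A1) and Itô's formula, $dV(z_t)\le(C-\mathcal D_t(z_t))\,dt+d\mathcal M_t$. Hence

$$
V(z_t)+\int_s^t\mathcal D_u(z_u)\,du+C(s+T-t)
$$

is a nonnegative supermartingale on $[s,s+T]$. Solutions therefore do not explode. If $z_s=z$, then $\mathbb EV(z_{s+T})\le V(z)+CT$, and for $h>0$,

$$
\Pr\Big(\sup_{s\le t\le s+T}\Big[V(z_t)+\int_s^t\mathcal D_u(z_u)\,du\Big]\ge h\Big)\le\frac{V(z)+CT}{h}. \tag{9}
$$

### Coupling Near the Origin

**Lemma 1.** *Let $z'_t$ solve (1) from $z'$ at time $s$. Let $y_t$ solve (1) from $z$ with the same Brownian motion and an additional adapted drift $Gh_t$, where $\int_s^{s+T}|h_t|^2dt\le k$ almost surely. Suppose that $y_{s+T}=z'_{s+T}$ on an event $E$. Then*

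$$
\|\Pi_{s,s+T}(z)-\Pi_{s,s+T}(z')\|_{\rm TV}\le\Pr(E^c)+\sqrt k/2 .
$$

*If $\Pr(E)\ge1/2$, this distance is also at most $1-e^{-k}/30$.*

*Proof.* Let $Z=\exp(-\int h^\top dw-\frac12\int|h|^2dt)$. By Girsanov's theorem, $y_{s+T}$ has law $\Pi_{s,s+T}(z)$ under the measure with density $Z$. Since $\mathbb E[-\log Z]\le k/2$, Pinsker's inequality gives the first bound.

For any Borel set $S$,

$$
\mathbb E[Z\,\mathbb I(y_{s+T}\in S)]+\Pr(z'_{s+T}\notin S)\ge\mathbb E[(Z\wedge1)\,\mathbb I_E].
$$

By Chebyshev's inequality, $Z\ge e^{-2\sqrt k-k/2}\ge e^{-k-2}$ with probability at least $3/4$. So the right side is at least $e^{-k-2}/4\ge e^{-k}/30$. ∎

**Lemma 2.** *Assume (A1), (A2) and $GG^\top\succeq\sigma^2I$, without requiring $\epsilon\le R$. Suppose that $V(z')+CT\le\epsilon^2/8$ and $r=|z-z'|\le\epsilon/2$. Then Lemma 1 applies with*

$$
k=\frac{9r^2}{4\sigma^2T},\qquad\Pr(E^c)\le\frac{4(V(z')+CT)}{\epsilon^2}.
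$$

*Proof.* Add the drift $-\frac{3r}{2T}(y_t-z'_t)/|y_t-z'_t|$ until the two processes meet, and let them coincide afterwards. This gives the stated $k$. By Girsanov's theorem, a bounded added drift cannot cause explosion.

Let $E$ be the event that $V(z'_t)+\int_s^t\mathcal D_u(z'_u)\,du<\epsilon^2/4$ throughout $[s,s+T]$. The bound on $\Pr(E^c)$ is (9). On $E$, the coefficient $\beta_t=(C+\mathcal D_t(z'_t))/\epsilon^2$ has integral at most $3/8$.

The noise cancels in $y_t-z'_t$, and by convexity the reflection terms cannot increase $r_t=|y_t-z'_t|$. While $0<r_t\le\epsilon$, condition (A2) gives $dr_t\le(\beta_tr_t-\frac{3r}{2T})\,dt$. Hence

$$
r_t\le e^{\int_s^t\beta_u\,du}\;r\Big(1-\tfrac32e^{-3/8}\,\frac{t-s}{T}\Big).
$$

Since $e^{3/8}<3/2$, the distance stays below $\epsilon$ and reaches zero by time $s+T$. ∎

If $V(z),V(z')\le3\eta$ and $T=T_0$, then $V(z')+CT\le\epsilon^2/8$ and $r^2\le12\eta$. Thus $k\le C/\sigma^2\le\nu$, and

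$$
\|\Pi_{s,s+T_0}(z)-\Pi_{s,s+T_0}(z')\|_{\rm TV}\le1-p\quad\text{if }V(z),V(z')\le3\eta . \tag{10}
$$

The rest of this appendix uses only (A1), (A3) and (10). It does not need $G$ to be invertible.

### Radial Coupling

Put $q(z)=\frac12|G^\top\nabla V(z)|$. Choose a Borel field of orthogonal matrices $O(z)$ with $O^\top G^\top\nabla V=(2q,0,\dots,0)^\top$. For a solution of (1), the process $\hat w=\int O(z_t)^\top dw_t$ is a Brownian motion, and the noise term equals $GO(z_t)\,d\hat w_t$.

The Yamada–Watanabe construction [12, Sec. IV.1] places any two weak solutions of an equation on one filtered space with the same driving Brownian motion. It makes them conditionally independent given that motion. Apply it to $\hat w$, regarding the reflection process as part of each solution. We obtain solutions $z_t,z'_t$ of (1), each strong Markov in the common filtration. The martingale parts of their energies are $2q\,d\hat w^1$ and $2q'\,d\hat w^1$. Here and below, primes on $V,q,\mathcal D$ denote evaluation at $z'$.

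Define the joint energy

$$
U=\begin{cases}(V+V')/2&\text{under (A3)(i)},\\ \eta\log\big(e^{V/\eta}+e^{V'/\eta}\big)-2\eta&\text{under (A3)(ii)}.\end{cases}
$$

In both cases,

$$
U\le V\vee V',\qquad V+V'\le2U+4\eta,\qquad U\le\eta\ \Rightarrow\ V,V'\le3\eta . \tag{11}
$$

### The Supermartingale Property

Let

$$
u_1=6R^2,\qquad J=\eta\,(u_1/\eta)^{\nu/2},\qquad j(u)=u^{\nu/2}e^{-\eta/u}.
$$

Then $J\ge u_1\ge1440\eta$. Since $\nu\ge3$, definition (3) gives

$$
\gamma J=\frac1{240}\Big(\frac{\sqrt{1440}}{1300}\Big)^\nu\le\frac p{721}. \tag{12}
$$

Let $\phi$ be the continuous function that vanishes for $u\le\eta$ and satisfies

$$
\phi'(u)=\frac{2j(u_1)}{j(u\wedge u_1)}-1\qquad(u>\eta).
$$

On $(\eta,u_1)$ we have $\phi'\le6(u_1/u)^{\nu/2}$ and $\phi''=-(\phi'+1)(\frac\nu{2u}+\frac\eta{u^2})$. Beyond $u_1$ we have $\phi'=1$. Therefore, for $u>\eta$,

$$
1\le\phi'\le6J/\eta,\qquad 0\le-\phi''\le2\nu\phi'/\eta,\qquad\phi(u)\le u+12J . \tag{13}
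$$

At $u_1$ we use either one-sided second derivative. Itô's formula remains valid there because $\phi'$ is Lipschitz.

Define

$$
\mathcal A\phi(u)=\Big[C+\frac{2C\eta}{\nu u}-\frac\lambda2(u-D^2)_+\Big]\phi'(u)+\frac{2Cu}\nu\,\phi''(u).
$$

For $\eta<u\le u_1$, the formula for $\phi''$ gives $\mathcal A\phi\le-C$. For $u\ge u_1$ we have $\mathcal A\phi\le1.01\lambda R^2-\lambda u/2\le-\lambda u/4$, and $\lambda\ge C/R^2$. Hence

$$
\mathcal A\phi(u)\le-C\,\big(1\vee (u/u_1)\big)\qquad(u>\eta). \tag{14}
$$

**Lemma 3.** *Under the radial coupling, $d\phi(U_t)\le\mathcal A\phi(U_t)\,dt+d\mathcal M_t$ while $U_t>\eta$.*

*Proof.* The function $U$ increases in each of $V$ and $V'$, so the reflection terms are nonpositive and can be dropped.

Under (A3)(i), the drift of $U$ is at most $C-\lambda(U-D^2)_+$. Its quadratic variation has density $(q+q')^2\ge2\sigma^2U=4CU/\nu$. The claim follows because $\phi''\le0$.

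Under (A3)(ii), let $\alpha=\partial U/\partial V$ and $\alpha'=1-\alpha$. A two-point distribution has entropy less than one, so

$$
\alpha V+\alpha'V'\ge U+\eta .
$$

With $y=(V-V')/(2\eta)$ we have $\alpha\alpha'(V-V')^2=\eta^2y^2/\cosh^2y\le\eta^2/2$. Together with (11), this gives

$$
\alpha\alpha'\big(\sqrt V-\sqrt{V'}\big)^2\le\eta^2/(2U).
$$

Put

$$
\bar{\mathcal D}=\alpha\mathcal D+\alpha'\mathcal D',\qquad \Xi=\alpha|q^2-\sigma^2V|+\alpha'|q'^2-\sigma^2V'| .
$$

Then $\bar{\mathcal D}\ge\lambda(U-D^2)_+$, and (A3)(ii) gives $\Xi\le\eta\bar{\mathcal D}/(50\nu)$. Since $|q-\sigma\sqrt V|^2\le|q^2-\sigma^2V|$,

$$
\alpha\alpha'(q-q')^2\le\sigma^2\eta^2/U+4\Xi .
$$

By Itô's formula, the drift of $U$ is at most

$$
C-\bar{\mathcal D}+\frac2\eta\,\alpha\alpha'(q-q')^2\le C-\bar{\mathcal D}+\frac{2\sigma^2\eta}U+\frac{8\Xi}\eta .
$$

Its quadratic variation has density $4(\alpha q+\alpha'q')^2$. For $U\ge\eta$,

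$$
(\alpha q+\alpha'q')^2=\alpha q^2+\alpha'q'^2-\alpha\alpha'(q-q')^2\ge\sigma^2U-5\Xi .
$$

By (13), the terms containing $\Xi$ add at most $(8+20\nu)\Xi\phi'/\eta\le\bar{\mathcal D}\phi'/2$ to the drift of $\phi(U)$. Substituting $\sigma^2=C/\nu$ proves the claim. ∎

Let $\Phi(z,z')=1+2\gamma\phi(U)$. By (13), $\phi(u)\le13J\,(1\vee(u/u_1))$. Thus (12) and (14) give $a\Phi+2\gamma\mathcal A\phi(U)\le0$ for $U>\eta$. It follows that $e^{at}\Phi(z_t,z'_t)$, stopped when $U_t\le\eta$, is a nonnegative supermartingale.

From (11)–(13) we also obtain

$$
\Phi\le1+12\gamma J\,\frac{V+V'}\eta,\qquad 1+\gamma(V+V')-6\gamma\eta\le\Phi\le2+2\gamma(V+V'). \tag{15}
$$

### Backward Induction

Fix $t$ and a bounded Borel function $f$ with $|f|\le\frac12+\gamma V$. Let $f_s(z)=\int f\,d\Pi_{s,t}(z)$. We claim that for all $0\le s\le t$,

$$
|f_s(z)-f_s(z')|\le2e^{-a(t-s)}\,\Phi(z,z'). \tag{16}
$$

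If $t-s\le T_0$, the left side is at most $1+\gamma(V+V'+54\eta)\le\Phi+60\gamma\eta$. Both $60\gamma\eta$ and $aT_0=27\gamma\eta$ are at most $\gamma J$, so (12) gives (16).

Now suppose that (16) holds on $[s_0,t]$, where $s_0\le t-T_0$. Let $s\in[s_0-T_0,s_0]$.

First suppose that $U(z,z')\le\eta$. Let $(Y,Y')$ be a maximal coupling of $\Pi_{s,s+T_0}(z)$ and $\Pi_{s,s+T_0}(z')$. Then $\mathbb E[V(Y)+V(Y')]\le60\eta$. By (10), (12) and (15),

$$
\mathbb E\big[\Phi(Y,Y')\,\mathbb I(Y\ne Y')\big]\le1-p+720\gamma J\le1-\gamma J\le e^{-aT_0}.
$$

Applying (16) at time $s+T_0$ proves it at time $s$ for such pairs.

For any other pair, run the radial coupling until $\tau=s_0\wedge\inf\{u\ge s:U_u\le\eta\}$. The bound (16) is already known at $(\tau,z_\tau,z'_\tau)$. The strong Markov and supermartingale properties give

$$
|f_s(z)-f_s(z')|\le2\,\mathbb E\big[e^{-a(t-\tau)}\Phi(z_\tau,z'_\tau)\big]\le2e^{-a(t-s)}\Phi(z,z').
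$$

This completes the induction.

By (15) and (16), $|f_s(z)-f_s(z')|\le4e^{-a(t-s)}\rho(z,z')$. Integrating against any coupling of $\mathbb P_s$ and $\mathbb Q_s$ and using (2) proves (4). ∎

## Appendix II: Proofs for the Adaptive Loop

### Proof of Theorem 2(b)

As $\sigma\to0$, the number $\epsilon$ has a positive limit and $T_0\asymp\sigma^{-2}$. Also

$$
|G^\top\nabla V|^2-4\sigma^2V=4\sigma^2\big(|G_0^\top Px|^2-x^\top Px\big)=O(\sigma^2)\,|x|_Q^2 .
$$

So (A3)(ii) holds for small $\sigma$, and it remains to prove (10). We use Lemma 1. The estimates are uniform in the initial time, which we take to be zero.

Let $V(z),V(z')\le3\eta$. Switch off all added drifts once $V(z'_t)+\int_0^t\mathcal D_u(z'_u)\,du$ reaches $\epsilon^2/4$. By (9), the event $E$ that this does not happen by time $T_0$ has probability at least $1/2$. All bounds below refer to times before the switch. Write $\Delta z_t=y_t-z'_t$ and $r_t=|\Delta z_t|$, so that $r_0^2\le12\eta$.

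On $[0,T_0-1]$, add the drift $-\beta_t\Delta\theta_t$ to the parameter equation, where

$$
\beta_t=\frac\lambda8\wedge\frac1{(T_0/2-t)_+}.
$$

By (7) and $Q\succeq\lambda P$, we have $dr_t\le(2L^2\mathcal D_t(z'_t)-\beta_t)\,r_t\,dt$. Hence

$$
r_t\le e^{1/32}\,r_0\exp\Big(-\int_0^t\beta_u\,du\Big).
$$

For $T_0\ge16/\lambda$, the function $\beta_t\exp(-\int_0^t\beta_u\,du)$ equals $2/T_0$ until $\beta_t$ reaches $\lambda/8$, and then decreases. This stage therefore contributes at most

$$
\frac{4e^{1/16}r_0^2}{\sigma^2T_0}\le1.9\,\nu
$$

to $\int|h_t|^2dt$. At its end the distance is at most $r_*=2r_0e^{-\lambda(T_0/2-1)/8}=o(\sigma)$.

On the last unit interval, add drifts that cancel the differences of $F_t(x)\theta$ and of $F_t(x)^\top Px$ between the two copies. The range assumption permits this, and it leaves $\Delta\dot x=A\Delta x$. By controllability, a further drift of size $O(r_*)$ in the range of $G_0$ steers $\Delta x$ to zero in unit time. Also add $-r_*\Delta\theta/|\Delta\theta|$ to the parameter equation until $\Delta\theta=0$. This takes at most unit time, because reflection does not increase $|\Delta\theta|$.

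During this interval $|\Delta z|=O(r_*)$, while $z'_t$ and $F_t(0)$ are bounded. By (6), all added drifts are $O(r_*)$, so they contribute $O(r_*^2/\sigma^2)=o(1)$. For small $\sigma$, Lemma 1 applies with $k=2\nu$ and gives (10). ∎

### Proof of Corollary 2

Apply Lemma 2 with $\epsilon=1/(4L)$ and $T=144R^2/\sigma^2$. If $V(z),V(z')\le R^2$, then $r\le2R\le\epsilon/2$ and $k\le1/16$. Also

$$
V(z')+CT\le145R^2C/\sigma^2\le\epsilon^2/32 .
$$

Lemma 1 bounds the total variation distance by $1/8+1/8$.

The added feedback replaces $A$ in (5) by $A-k_0BB^\top P$, and $Q$ by $Q+2k_0PBB^\top P$. The same $P,C,\lambda,R$ remain valid, and (6) now holds with $L=\mathcal L/\sqrt{2k_0\lambda_{\min}(Q)}$. ∎

### Proof of Theorem 3

Choose $r_{\mathcal K}>0$ so that $\{|\theta|\le r_{\mathcal K}\}$ lies in the interior of $\mathcal K$.

*The case $\mathcal N\ne\{0\}$.* The upper bound is Theorem 2(a). For the lower bound, take a unit vector $u\in\mathcal N$ and set

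$$
r=\frac{r_{\mathcal K}}6\wedge\frac1{64L},\qquad T=\frac{r^2}{64C}.
$$

Start from $x=0$ and $\theta=\pm ru$. By (9), with probability at least $15/16$, we have $V+\int\mathcal D<32r^2$ on $[0,T]$. On this event there is no reflection.

The drift of $u^\top\theta_t$ is $u^\top(F_t(x)-F_t(0))^\top Px$. By (6) it is at most $L\mathcal D_t$ in absolute value, so its integral is less than $r/2$ in absolute value. The noise term at time $T$ has variance at most $CT$, so its absolute value exceeds $r/2$ with probability at most $1/16$. Thus $u^\top\theta_T$ has its initial sign with probability at least $7/8$. The two laws are at distance at least $3/4$, and $t_{\rm mix}\ge T\asymp\sigma^{-2}$.

*The case $\mathcal N=\{0\}$.* Suppose that $V$ is constant over one period along a noise-free solution. Then $x\equiv0$, so $\theta$ is constant and $F_t(0)\theta\equiv0$. Hence $z=0$. By compactness and periodicity, noise-free solutions from a bounded set enter any given ball about zero within a bounded time, and they stay there.

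The same argument applies to the unconstrained linear system obtained by replacing $F_t(x)$ with $F_t(0)$. Its transition matrix therefore has norm at most $c_1e^{-2c_2(t-s)}$ for some $c_1,c_2>0$. By (6), the difference between the two drifts is $O(r)$-Lipschitz on $\{|z|\le r\}$. Fix a sufficiently small $r\le r_{\mathcal K}\wedge(\epsilon/8)$, independent of $\sigma$. By variation of constants, two solutions driven by the same noise then satisfy

$$
|\Delta z_t|\le c_1e^{-c_2(t-s)}|\Delta z_s|
$$

while both remain in this ball.

Itô's formula, convexity and Gronwall's inequality show that noisy solutions converge in probability to noise-free ones as $\sigma\to0$. The convergence is uniform over initial times, bounded initial sets and intervals of bounded length. So after a fixed time, both copies have $V\le r^2/32$ with probability $1-o(1)$. By (9), both then stay in the $r$-ball for a further time $(2/c_2)\log(1/\sigma)$, except with probability $1/16+o(1)$. At that point their distance is $O(\sigma^2)$. Lemmas 1 and 2 with $T=1$ bound the remaining total variation by $4r^2/\epsilon^2+o(1)\le1/16+o(1)$. Hence $t_{\rm mix}=O(\log(1/\sigma))$.

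For the lower bound, let $c_3$ be a Lipschitz constant of $H_t$ on the $r$-ball. Noise-free solutions from $0$ and from a point of norm $r/2$ stay in the $r/2$-ball, at distance at least $(r/2)e^{-c_3t}$. While in the $r$-ball, the noisy solutions differ from them by at most $e^{c_3t}\sup_{s\le t}|Gw_s|$. At $t=\log(1/\sigma)/(3c_3)$, the separation is at least $r\sigma^{1/3}/2$, while the errors are $O(\sigma^{2/3}\sqrt{\log(1/\sigma)})$ in probability. The total variation distance at this time tends to one. ∎

## Appendix III: Proof of Theorem 4

The upper bound is Theorem 2(b). We prove the lower bound.

### The Example

Let $F(x)\theta=\sum_j\theta_jN_jx$, where

$$
N_1=\begin{pmatrix}3&0\\0&-2\end{pmatrix}\oplus\omega I_{n-2},\qquad N_2=\begin{pmatrix}0&1\\-6&0\end{pmatrix}\oplus0 .
$$

The argument works for any $\omega>0$ and any $N_3,\dots,N_m$. For the first assertion of the theorem, take $\omega=1$ and $N_j=0$ for $j\ge3$. For the second, take $\omega^2=24/(n-2)$ and complete $N_1,N_2$ to an orthogonal basis of $\mathbb R^{n\times n}$ whose elements have Frobenius norm $\sqrt{37}$. This is the stated regulator in orthonormal parameter coordinates. In both cases (6) holds with $L=4$.

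With $M(\theta)=I+\sum_j\theta_jN_j$, the loop is

$$
dx=-M(\theta)x\,dt+\sigma\sqrt b\,dw^x,\qquad d\theta_j=x^\top N_jx\,dt+\sigma\,dw^\theta_j-v_j\,d\mu .
$$

Write $\theta^\perp=(\theta_3,\dots,\theta_m)$. For an $\alpha\in(0,1]$ chosen below, set

$$
\mathcal K=\{\theta:\ |\theta_2|\le2\theta_1,\ |\theta^\perp|\le\alpha\theta_1,\ |\theta|\le D\}.
$$

Where $-M(\theta)$ is Hurwitz, define $\Sigma$, the averaged drift $g$, and the averaged generator by

$$
M\Sigma+\Sigma M^\top=bI,\qquad g_j=\operatorname{tr}(N_j\Sigma),\qquad\bar{\mathcal A}\psi=\tfrac12\operatorname{tr}\nabla^2\psi+\langle g,\nabla\psi\rangle .
$$

### Averaging

The next lemma uses the perturbed test function method [16].

**Lemma 4.** *Let $\mathcal K_0\subset\mathcal K$ be compact, with $-M$ Hurwitz on $\mathcal K_0$. Let $\psi\ge0$ be smooth near $\mathcal K_0$. Suppose that on $\mathcal K_0$ we have $\bar{\mathcal A}\psi\le c_*$ for some $c_*>0$, and $\langle\nabla\psi,v\rangle\ge0$ for $v\in N_{\mathcal K}(\theta)$. Start from $x=0$ and a zero of $\psi$. Let $\tau$ be a stopping time up to which $\theta_t\in\mathcal K_0$, with $\psi(\theta_\tau)\ge1$ if $\tau<\infty$. Then, for every $T>0$,*

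$$
\limsup_{\sigma\to0}\Pr(\tau\le T/\sigma^2)\le c_*T .
$$

*Proof.* Put $t_\sigma=T/\sigma^2$. Implied constants do not depend on $\sigma$ or on the small number $r$ below. The energy inequality gives $\mathbb E\int_0^{t_\sigma}|x|^2dt=O(1)$.

If $\mathcal K$ contains the ball of radius $r^\circ$ about $\theta^\circ$, then $\langle\theta-\theta^\circ,v\rangle\ge r^\circ$ for every unit normal $v$ at $\theta$. Itô's formula for $|\theta-\theta^\circ|^2$ then gives $\mathbb E\mu_{t_\sigma}=O(1)$.

For a smooth symmetric matrix function $Y(\theta)$, solve $M^\top X+XM=Y$ and put $W=x^\top X(\theta)x$. Since $b\operatorname{tr}X=\operatorname{tr}(Y\Sigma)$, up to time $\tau$ we have

$$
dW=\big[-x^\top Yx+\sigma^2\operatorname{tr}(Y\Sigma)+O(|x|^4+\sigma^2|x|^2)\big]dt+O(|x|^2)\,d\mu+d\mathcal M . \tag{17}
$$

Let $\tau'=\tau\wedge t_\sigma\wedge\inf\{t:|x_t|=r\}$. Before $\tau'$, the quadratic variation of $W$ has density $O(\sigma^2|x|^2)$.

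First take $Y=I$, so that $W$ is comparable to $|x|^2$. For small $r$, equation (17) gives

$$
d(W^2)\le O(\sigma^2|x|^2)\,dt+cW^2\,d\mu+d\mathcal M
$$

for a constant $c$. Hence $\mathbb E[e^{-c\mu_{\tau'}}W_{\tau'}^2]=O(\sigma^2)$. Since $\mathbb E\mu_{t_\sigma}=O(1)$, it follows that $\Pr(|x_{\tau'}|=r)\to0$ for fixed $r$.

Next take $Y$ to be the symmetric part of $\sum_j\partial_j\psi\,N_j$. The term $-x^\top Yx$ in (17) cancels the corresponding term of $d\psi(\theta_t)$, so

$$
d(\psi+W)\le\sigma^2c_*\,dt+O(r^2)\big(|x|^2dt+\sigma^2dt+d\mu\big)+d\mathcal M .
$$

Thus $\mathbb E\psi(\theta_{\tau'})\le c_*T+O(r^2)$. Finally,

$$
\Pr(\tau\le t_\sigma)\le\mathbb E\psi(\theta_{\tau'})+\Pr(|x_{\tau'}|=r).
$$

Let $\sigma\to0$ and then $r\to0$. ∎

### The Averaged Drift

Work first on the plane $\theta^\perp=0$, with $\theta_1>0$. Put $s=\theta_2/\theta_1$ and $\iota=1/\theta_1$. The leading $2\times2$ block of $M$ is $\theta_1\hat M$, where

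$$
\hat M=\begin{pmatrix}3+\iota&s\\-6s&-2+\iota\end{pmatrix},\qquad\delta:=\det\hat M=6s^2-6+\iota+\iota^2 .
$$

The trace of $\hat M$ is $1+2\iota$, so $-M$ is Hurwitz exactly when $\delta>0$. In that case the leading block of $\Sigma$ is

$$
\frac{b\,S}{2\theta_1(1+2\iota)\delta},\qquad S=\delta I+\operatorname{adj}(\hat M)\operatorname{adj}(\hat M)^\top,
$$

and the other block is $bI/(2+2\omega\theta_1)$.

Define

$$
\mathsf g=(3S_{11}-2S_{22},\,-5S_{12}),\qquad\mathsf n=\theta_1\nabla\delta=(-12s^2-\iota-2\iota^2,\,12s).
$$

The leading block contributes $b\,\mathsf g/(2\theta_1(1+2\iota)\delta)$ to $(g_1,g_2)$. The other block contributes $\omega$ times its trace to $g_1$. At $\iota=0$,

$$
S=\begin{pmatrix}7s^2-2&-15s\\-15s&42s^2+3\end{pmatrix},\qquad\mathsf g=(-63s^2-12,\,75s).
$$

For $\iota=0$ and $s\in[\frac12,2]$, it follows that

$$
\langle\mathsf n,\mathsf g\rangle=756s^4+1044s^2>5|\mathsf n|^2,\qquad 6(\mathsf g_1+2\mathsf g_2)\ge216>\operatorname{tr}S>0 .
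$$

By continuity there is an absolute $\iota_0>0$ such that, for $0\le\iota\le\iota_0$ and $s\in[\frac12,2]$,

$$
\langle\mathsf n,\mathsf g\rangle\ge4(1+2\iota)|\mathsf n|^2,\qquad6(\mathsf g_1+2\mathsf g_2)\ge\operatorname{tr}S>0 . \tag{18}
$$

Set $k=\max\{6,1/\iota_0,1/\omega\}$ and $y=(k,2k,0,\dots,0)$, and assume $D\ge40k$. Let

$$
\mathcal S=\{\theta\in\mathcal K:\ \theta^\perp=0,\ \theta_1\ge k,\ \theta_2>0,\ \delta>0\}.
$$

On $\mathcal S$ we have $s\in[\frac12,2]$. The first inequality in (18) gives

$$
\langle g,\nabla\delta\rangle\ge2|\nabla\delta|^2/\delta-O(1)\quad\text{on }\mathcal S, \tag{19}
$$

where implied constants may now depend on $n,m,b,\omega,D$.

The second inequality in (18), together with $k\ge6$ and $k\omega\ge1$, gives $\langle y,g\rangle\ge\operatorname{tr}\Sigma$. Taking the trace of the equation for $\Sigma$ gives $\operatorname{tr}\Sigma+\langle\theta,g\rangle=nb/2$. Therefore

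$$
\langle\theta+y,g\rangle\ge nb/2\quad\text{on }\mathcal S. \tag{20}
$$

### Two Barriers

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, with $|\zeta'|\le4$.

The first barrier keeps $\theta$ away from the vertex of $\mathcal K$. Let $\psi_1(\theta)=\chi(|\theta+y|)$, where

$$
\chi(r)=\int_r^\infty\zeta\big((2u/D)^\nu\big)\,(D/2)^{\nu-2}\,u^{1-\nu}\,du .
$$

Since $\chi'\le0$ and $\nu=m+nb$, inequality (20) gives, with $r=|\theta+y|$,

$$
\bar{\mathcal A}\psi_1\le\tfrac12\Big(\chi''(r)+\frac{\nu-1}r\chi'(r)\Big)\le\frac{8\nu}{D^2}\quad\text{on }\mathcal S .
$$

The function $\psi_1$ vanishes near the sphere $|\theta|=D$. Elsewhere, a normal $v$ of $\mathcal K$ at $\theta$ is a normal of the cone defining $\mathcal K$. This cone contains $y$, so $\langle\theta,v\rangle=0$ and $\langle y,v\rangle\le0$. Hence $\langle\nabla\psi_1,v\rangle\ge0$.

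If $\theta\in\mathcal K$ and $\theta_1=k$, then $|\theta+y|\le5k$. Integrating over $[5k,10k]$ shows that at such points

$$
\psi_1\ge h:=\tfrac12\big(D/(20k)\big)^{\nu-2}.
$$

The second barrier keeps $\theta$ away from the unstable gains. Extend $\delta$ off the plane by

$$
\delta=6\theta_2^2/\varrho^2-6+\varrho^{-1}+\varrho^{-2},\qquad\varrho=\big(\theta_1^2+|\theta^\perp|^2\big)^{1/2}.
$$

Let $\psi_2=\zeta(\delta)/\delta$ where $\delta>0$. For $\theta_1\ge k$, it satisfies $\langle\nabla\psi_2,v\rangle\ge0$ on each face of $\mathcal K$:

- On $|\theta^\perp|=\alpha\theta_1$, the normal is orthogonal to $\nabla\varrho$ and $\nabla\theta_2$.
- Near $|\theta_2|=2\theta_1$, we have $\delta>1$, so $\psi_2=0$.
- On $|\theta|=D$, we have $\langle\theta,\nabla\delta\rangle<0$, and $\psi_2$ is nonincreasing in $\delta$.

Normals at intersections of faces are nonnegative combinations of these normals, so the inequality holds there too.

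On $\mathcal S\cap\{\delta<\frac12\}$, inequality (19) gives

$$
\bar{\mathcal A}\psi_2\le-|\nabla\delta|^2\delta^{-3}+O(\delta^{-2}),\qquad|\nabla\delta|\ge6/D .
$$

On the rest of $\mathcal S$, the function $\bar{\mathcal A}\psi_2$ is bounded. It is therefore bounded above on $\mathcal S$. We can thus choose $\delta_0\in(0,\frac12)$ so small that

$$
\psi=\psi_1/h+\delta_0\psi_2\quad\text{satisfies}\quad\bar{\mathcal A}\psi\le\frac{9\nu}{D^2h}\quad\text{on }\mathcal S .
$$

### Completion of the Proof

Let

$$
\mathcal K_0=\{\theta\in\mathcal K:\ \theta_1\ge k,\ \theta_2>0,\ \delta\ge\delta_0\}.
$$

This set is compact, because $\delta\ge0$ and $\theta_1\ge k$ force $|\theta_2|\ge\theta_1/2$. As $\alpha\downarrow0$, it decreases to a compact subset of $\mathcal S$. By continuity we may fix $\alpha>0$ so small that, on $\mathcal K_0$, the matrix $-M$ is Hurwitz and

$$
\bar{\mathcal A}\psi\le c_*:=\frac{10\nu}{D^2h}.
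$$

None of these choices depends on $\sigma$.

Start from $x=0$ and $\theta^+=(D/3,2D/3,0,\dots,0)$, where $\psi=0$. Let $\tau$ be the first time that $\theta_1=k$ or $\delta=\delta_0$. Until then the parameter stays in $\mathcal K_0$, and at that time $\psi\ge1$. Apply Lemma 4 with $T=1/(4c_*)$. It shows that $\theta_2>0$ at time $T/\sigma^2$ with probability at least $3/4-o(1)$.

Conjugation by $\operatorname{diag}(1,-1,1,\dots,1)$ fixes $N_1$ and reverses the sign of $N_2$. The other $N_j$ were arbitrary, so the same argument applies to $\theta^-=(D/3,-2D/3,0,\dots,0)$, after decreasing $\alpha$ if necessary. From that point, $\theta_2<0$ at time $T/\sigma^2$ with probability at least $3/4-o(1)$.

Both initial states have $V\le R^2$, and their laws at time $T/\sigma^2$ are at total variation distance at least $1/2-o(1)$. This distance is nonincreasing in time. Hence, for small $\sigma$,

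$$
t_{\rm mix}\ge\frac T{\sigma^2}=\frac{D^2}{80\,C}\Big(\frac D{20k}\Big)^{\nu-2}\ge(340k)^{-\nu}\,\frac{R^2}C\,\kappa^{\nu-2},
$$

where the last step uses $\kappa=16R\le17D$.

For $\omega=1$ the number $k$ is absolute, and we take $c_0=1/(340k)$ and $D_0=40k$. For $\omega^2=24/(n-2)$, the number $k$ increases by a factor of at most $\sqrt n$. This proves both assertions. ∎
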